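\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cml}{c_{\mathrm{ml}}}

\begin{document}

\title{A Short Proof of Consistency for\\ Nonparametric Spectral Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
Guan and Chen (2019) segment a non-stationary time series by maximizing a Kullback-Leibler contrast between normalized spectral density estimates. When each segment is a linear process, their theorems state that the estimated change points are consistent, and that a Bayesian information criterion selects the right number of them. We derive both theorems from one inequality for the objective function. Its proof uses Doob's inequality and the fact that a difference of two divergences is linear in their common first argument. The argument needs four moments instead of at least twenty-four, needs no Lipschitz condition, admits more bandwidths and penalties, and gives a rate of convergence.

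\section{Introduction}
A long time series is often better described by several stationary pieces than by one stationary model. The times at which one piece gives way to the next are called change points, and both their number and their locations have to be estimated. Davis, Lee and Rodriguez-Yam (2006) did this by fitting an autoregression to each piece. Lavielle and Lude\~{n}a (2000) used a penalized Whittle likelihood, and also treated a nonparametric version based on the spectral measure. Preuss, Puchstein and Dette (2015) compared estimated spectral distributions on different stretches of data.

Guan and Chen (2019) proposed to smooth the periodogram of each candidate segment, normalize it to a probability density, and maximize its Kullback-Leibler (K-L) divergence from a baseline; see also the thesis of Guan (2018). Their Theorem 1 is the consistency of the locations, and their Theorem 2 is the consistency of a BIC estimate of the number. Theirs is the only proof of these results that we know. Following Woodroofe and Van Ness (1967), it compares the linear process with white noise and bounds high moments of the spectral estimate by counting the terms of multinomial expansions. It goes on to bound the smoothing bias, to repeat the moment calculation for cross terms between segments, and to take a union bound over endpoints and frequencies. It ends with a contradiction along subsequences.

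The proof in this article needs none of these steps, for three reasons. First, at a fixed lag, the centered products of observations are an absolutely convergent sum of martingale difference sequences, and this remains true across change points. Doob's inequality then controls all segments and all frequencies together. Second, we center the estimates at the smoothed spectra, so that the size of the smoothing bias plays no role. Third, a linear identity for the K-L divergence shows that a partition loses an amount proportional to the distance by which it misses a change point. Each theorem follows from this in a few lines.

The tools are known, and our contribution is to show that they suffice here. The plan of combining a maximal inequality for quadratic forms with a penalized contrast is that of Lavielle and Lude\~{n}a (2000). Expanding sample covariances in products of innovations is classical (see Phillips and Solo 1992), as is applying Doob's inequality to each term of a sum of martingales (see Wu 2007, Theorem 1). The linear identity is standard in information theory (see Csisz\'{a}r 1975), and we use it as in the ``basic inequality'' for maximum likelihood (van de Geer 2000). The passage from the error of a piecewise constant fit to the error in its change points is the idea of Theorem 8 of Lin, Sharpnack, Rinaldo and Tibshirani (2016). None of these results is assumed below.

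Section 2 defines the estimators, Section 3 states the theorems and compares the assumptions with the original ones, and Section 4 concludes. The complete proof is in Appendix A. Appendix B, which that proof does not use, covers two other ways of smoothing.

\section{Model and Methodology}
Fix $K\geq1$ and $0=\kappa_0^0<\kappa_1^0<\cdots<\kappa_{K+1}^0=1$, and put $\tau_k^0=[\kappa_k^0N]$. Write $k(t)=k$ when $\tau_{k-1}^0<t\leq\tau_k^0$. The observations are
\[
X_t=\sum_{j=-\infty}^{\infty}a_j(k(t))\,\xi_{t-j},\qquad t=1,\ldots,N,
\]
where the $\xi_j$ are i.i.d.\ with mean $0$ and variance $\sigma^2$, and $\sum_j|a_j(k)|<\infty$ for each $k$. The $k$th segment has autocovariances and spectral density
\[
\gamma_k(h)=\sigma^2\sum_ja_j(k)a_{j+h}(k),\qquad f_k(\lambda)=\sum_{h\in\mathbb Z}\gamma_k(h)\cos h\lambda .
\]
We omit the factor $1/(2\pi)$ from both spectra and periodograms. The $\gamma_k$ are absolutely summable, so the $f_k$ are continuous.

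Let the spectral window $W$ be an even probability density on $\mathbb R$. Its lag window $w(v)=\int W(u)\cos(uv)\,du$ is continuous, and $|w|\leq w(0)=1$. For an interval $J\subset\{1,\ldots,N\}$, the smoothed periodogram with bandwidth $m$ is
\begin{align}
\hat f_J(\lambda)&=\frac{m}{|J|}\int_{\mathbb R}W(m(\lambda-u))\Big|\sum_{t\in J}X_te^{-\mathrm{i}tu}\Big|^2du\notag\\
&=\frac1{|J|}\sum_{h\in\mathbb Z}w(h/m)\,S_J(|h|)\cos h\lambda,
\qquad S_J(h)=\sum_{t:\ t,\,t+h\in J}X_tX_{t+h}.\label{lag}
\end{align}
The Bartlett estimate chosen by Guan and Chen is the case $w(v)=\max(1-|v|,0)$.

Frequencies are averaged with a non-random probability measure $\nu=\nu_N$ on $[-\pi,\pi]$. This covers an integral as well as a Riemann sum over a grid $\Lambda$, since giving $\nu$ another fixed total mass only multiplies the objective function by a constant. For positive continuous functions $g$ and $p$, set
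\[
st(g)=\frac{g}{\int g\,d\nu},\qquad
D(g\|p)=\int g\log\frac{st(g)}{st(p)}\,d\nu,\qquad
H(g,p)=\big\|\sqrt{st(g)}-\sqrt{st(p)}\big\|_{L^2(\nu)} .
\]
Thus $D$ is the K-L divergence in the form used by Guan and Chen, and $H$ is the Hellinger distance between the normalized functions.

A partition $\tau$ with $L$ change points is a sequence of integers $0=\tau_0<\tau_1<\cdots<\tau_{L+1}=N$. Its segments are the intervals $(\tau_{j-1},\tau_j]$, and we write $J\in\tau$ when $J$ is one of them. The partition is \emph{admissible} if no segment is shorter than a prescribed minimal length $ml$. The objective function is
\[
R(\tau)=\sum_{J\in\tau}|J|\,D(\hat f_J\|f),
\]
where the baseline $f$ is either a positive constant or the whole-sample estimate $\hat f_{\{1,\ldots,N\}}$.

If $K$ is known, $\hat\tau$ maximizes $R$ over the admissible partitions with $K$ change points, and $\hat\kappa_k=\hat\tau_k/N$. If only a bound $K_{\max}\geq K$ is known, $\hat K$ minimizes
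\[
BIC_L=-\max\{R(\tau):\tau\text{ admissible with }L\text{ change points}\}+LC_N
\]
over $1\leq L\leq K_{\max}$, with $\max\emptyset=-\infty$. Ties may be broken in any way. The estimators may also be defined arbitrarily when a zero of some $\hat f_J$ leaves $R$ undefined; the proof shows that the probability of this tends to zero.

\section{Asymptotic Theory}
We work under the following conditions as $N\to\infty$.
\begin{itemize}
\item[C1:] $\mu_4=E\xi_0^4<\infty$.
\item[C2:] $w(v)=0$ for $|v|\geq1$.
\item[C3:] $m\to\infty$ and $m/\sqrt N\to0$.
\item[C4:] Each $f_k$ is positive on $[-\pi,\pi]$.
\item[C5:] $\liminf_N H(f_k,f_{k+1})>0$ for $k=1,\ldots,K$.
\item[C6:] $ml=\cml N$ for a constant $\cml>0$, and the true partition $\tau^0$ is admissible.
\end{itemize}

These conditions hold in the setting of Guan and Chen, whose assumptions are numbered A1--A8. Their A1 asks for $8q$ moments with $q\geq3$, and so gives C1. Their A4 is C4 together with a Lipschitz condition. Their A3 and A8, which make the true segments longer than $ml$, give C6. The other three conditions involve conventions that they use outside the numbered list.

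Condition C2 holds for the Bartlett window and is invoked in the proofs of their Lemmas 1 and 2. Appendix B shows that it can be dropped under their other assumptions.

Their A5 is $m=O(N^\alpha)$ with $\frac14\leq\alpha<\frac12-\frac3{2q}$, which gives $m/\sqrt N\to0$. Their bias estimate also uses that $m$ is at least of order $N^{1/4}$, where we need only $m\to\infty$. Some lower bound is necessary, because $m=1$ makes $R$ identically zero.

Their A7 says that the $f_k$ are linearly independent. This gives C5 whenever $\nu_N$ converges weakly to a measure whose support contains $[0,\pi]$, as it does for the integral and for the Fourier frequencies. Indeed, $H(f_k,f_{k+1})$ then converges to its value under the limit measure, and that value is zero only if the even continuous functions $f_k$ and $f_{k+1}$ are proportional. For a fixed grid, C5 follows from A7 and the premise in their Section 2 that the divergence on the grid distinguishes different normalized spectra. Some premise of this kind is necessary, because a one-point grid also makes $R$ identically zero.

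\begin{theorem}\label{thm1}
Assume C1--C6 and let $K$ be known. Then $\max_k|\hat\tau_k-\tau_k^0|=O_p(m\sqrt N)$. In particular, $\hat\kappa_k\overset{p}{\to}\kappa_k^0$ for $k=1,\ldots,K$.
\end{theorem}

The same quantity $m\sqrt N$ governs the choice of the penalty.

\begin{theorem}\label{thm2}
Assume C1--C6. If $C_N/N\to0$ and $C_N/(m\sqrt N)\to\infty$, then $P(\hat K=K)\to1$.
\end{theorem}

Guan and Chen require $C_N/N\to0$ and $C_N/r_N\to\infty$, where
\[
r_N=N^{\frac{q+3+2q\alpha}{2q}}=N^{\frac12+\alpha+\frac3{2q}}.
\]
Under A5 we have $m\sqrt N=o(r_N)$, so Theorem \ref{thm2} covers every penalty that they allow.

\section{Conclusion}
Both consistency theorems come from one fact: up to a uniform error $O_p(m\sqrt N)$, an admissible partition scores less than the true one by at least a constant times the largest distance by which it misses a change point. Proving this fact takes only second moments of martingales and an identity for the K-L divergence. We do not claim that the rate $m\sqrt N$ is optimal.

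\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{APPENDIX~{\csname the#1\endcsname}.\hspace*{1em}}
\makeatother

\section{Proofs}
Define the smoothed spectra and the estimation errors by
\begin{gather*}
g_k(\lambda)=\sum_{h\in\mathbb Z}w(h/m)\gamma_k(h)\cos h\lambda,\\
\Delta_J=\sup_\lambda\Big|\,|J|\hat f_J(\lambda)-\sum_{t\in J}g_{k(t)}(\lambda)\Big|,
\qquad \Delta=\max_{|J|\geq ml}\Delta_J .
\end{gather*}

\begin{lemma}\label{lem1}
Under C1--C3, $E\Delta=O(m\sqrt N)$.
\end{lemma}

\noindent\textbf{Proof}: By \eqref{lag}, C2 and $|w|\leq1$,
\begin{equation}\label{bylag}
\Delta\leq2\sum_{0\leq h<m}\max_J\Big|S_J(h)-\sum_{t\in J}\gamma_{k(t)}(h)\Big| .
\end{equation}
It suffices to show that each maximum has expectation $O(\sqrt N)$, uniformly in $h<m$. Fix $h$, and put $\bar a_i=\max_k|a_i(k)|$ and $A=\sum_i\bar a_i<\infty$. For $1\leq t\leq N-h$ we have $X_tX_{t+h}-EX_tX_{t+h}=\sum_{i,j}Y_t^{ij}$, where
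\[
Y_t^{ij}=a_i(k(t))\,a_j(k(t+h))\,\big(\xi_{t-i}\xi_{t+h-j}-E\xi_{t-i}\xi_{t+h-j}\big)
\]
and the series converges absolutely almost surely.

Fix $i,j$ and let $r=\max(-i,h-j)$. Then $Y_t^{ij}$ is a non-random multiple either of $\xi_{t+r}^2-\sigma^2$ or of the product of $\xi_{t+r}$ with an earlier innovation. So $(Y_t^{ij})_t$ is a martingale difference sequence for the filtration $\sigma(\xi_s:s\leq t+r)$, with variances at most $\bar a_i^2\bar a_j^2\mu_4$. Doob's inequality, $E\max_{l\leq n}M_l^2\leq4EM_n^2$ for a martingale $(M_l)$, gives
\[
E\max_{n\leq N-h}\Big|\sum_{t=1}^nY_t^{ij}\Big|\leq2\bar a_i\bar a_j\sqrt{\mu_4N}.
\]
The indices $t$ in $S_J(h)$ form an interval, and a sum over an interval is a difference of two partial sums. Summing over $i,j$ therefore yields
\[
E\max_J|S_J(h)-ES_J(h)|\leq4A^2\sqrt{\mu_4N}.
\]

Finally, an index $t\in J$ contributes equally to $ES_J(h)$ and to $\sum_{t\in J}\gamma_{k(t)}(h)$, unless $t+h\notin J$ or $t\leq\tau_k^0<t+h$ for some $1\leq k\leq K$. There are at most $(K+1)h$ such indices, and every covariance involved is at most $\sigma^2A^2$ in absolute value. Hence the two sums differ by at most $2(K+1)\sigma^2A^2m$, which is $O(\sqrt N)$ by C3.\qed

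\medskip
Since $m\to\infty$, dominated convergence shows that $g_k\to f_k$ uniformly. By C4, $g_k/f_k\to1$ uniformly, and hence $H(g_k,f_k)\to0$. By C4 and C5 there are thus positive constants $b,B,\delta$ such that, for all large $N$,
\begin{equation}\label{const}
2b\leq g_k\leq B-b\quad(1\leq k\leq K+1),\qquad H(g_k,g_{k+1})\geq\delta\quad(1\leq k\leq K).
\end{equation}
The distance by which a partition $\tau$ misses the true change points is
\[
\varrho(\tau)=\max_{1\leq k\leq K}\ \min_{0\leq j\leq L+1}|\tau_k^0-\tau_j| .
\]

\begin{lemma}\label{lem2}
Assume \eqref{const} and C6. There are constants $B_1,B_2>0$ such that, on the event $\{\Delta\leq b\cml N\}$, every admissible partition $\tau$ satisfies
\begin{equation}\label{main}
R(\tau)-R(\tau^0)\leq-B_1\varrho(\tau)+B_2\Delta(\tau),
\end{equation}
where $\Delta(\tau)\leq\Delta$ is the largest $\Delta_J$ among the segments of $\tau$ and of $\tau^0$.
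\end{lemma}

\noindent\textbf{Proof}: We use two properties of $D$. The first is immediate from the definition:
\begin{equation}\label{linear}
D(g\|f)-D(g\|p)=\int g\log\frac{st(p)}{st(f)}\,d\nu .
\end{equation}
The second follows from $-\log x\geq2(1-\sqrt x)$ with $x=st(p)/st(g)$:
\begin{equation}\label{hell}
D(g\|p)\geq2\Big(1-\int\sqrt{st(g)\,st(p)}\,d\nu\Big)\int g\,d\nu=H(g,p)^2\int g\,d\nu\geq0 .
\end{equation}

On the given event, each $\hat f_J$ with $|J|\geq ml$ is within $b$ of an average of the $g_k$, and so takes values in $[b,B]$. The same holds for the baseline $f$, since a constant baseline can be taken equal to $b$. If $p$ also takes values in $[b,B]$, the logarithm in \eqref{linear} is at most $M=2\log(B/b)$ in absolute value. As the right side of \eqref{linear} is linear in $g$, we obtain
\begin{equation}\label{swap}
\Big|\,|J|\big\{D(\hat f_J\|f)-D(\hat f_J\|p)\big\}-\sum_{t\in J}\big\{D(g_{k(t)}\|f)-D(g_{k(t)}\|p)\big\}\Big|\leq M\Delta_J .
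\end{equation}

Put $T=\sum_{t=1}^ND(g_{k(t)}\|f)$, and note that an admissible partition has at most $1/\cml$ segments. Apply \eqref{swap} to each $J\in\tau$ with $p=\hat f_J$, and add:
\begin{equation}\label{upper}
R(\tau)\leq T-\sum_{J\in\tau}\sum_{t\in J}D(g_{k(t)}\|\hat f_J)+M\Delta(\tau)/\cml .
\end{equation}
Next apply \eqref{swap} to the $k$th true segment with $p=g_k$, use $D(\hat f_J\|g_k)\geq0$, and add over $k$:
\begin{equation}\label{lower}
R(\tau^0)\geq T-M\Delta(\tau)/\cml .
\end{equation}

It remains to bound from below the double sum in \eqref{upper}, whose terms are non-negative. Suppose that $\varrho=\varrho(\tau)>0$, and let $k$ attain the maximum defining it. Then a single segment $J\in\tau$ contains $(\tau_k^0-\varrho,\tau_k^0+\varrho]$. This segment has at least $\min(\varrho,ml)\geq\cml\varrho$ points in each of the true segments $k$ and $k+1$. By \eqref{hell}, \eqref{const} and the triangle inequality for $H$, the double sum is at least
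\[
\cml\varrho\cdot2b\,\big\{H(g_k,\hat f_J)^2+H(g_{k+1},\hat f_J)^2\big\}\geq\cml b\delta^2\varrho .
\]
The bound $\cml b\delta^2\varrho$ holds trivially when $\varrho=0$. Subtracting \eqref{lower} from \eqref{upper} gives \eqref{main} with $B_1=\cml b\delta^2$ and $B_2=2M/\cml$.\qed

\medskip
By Lemma \ref{lem1} and C3, $\Delta=O_p(m\sqrt N)=o_p(N)$. So the event in Lemma \ref{lem2} has probability tending to one, and we work on it from now on. We also note that, for a partition with $L$ change points,
\begin{equation}\label{match}
\varrho(\tau)<ml/2\quad\Longrightarrow\quad L\geq K,\ \text{ and }\ \max_k|\tau_k-\tau_k^0|\leq\varrho(\tau)\ \text{ if }L=K.
\end{equation}
Indeed, the points $\tau_0^0,\ldots,\tau_{K+1}^0$ are at least $ml$ apart. The points of $\tau$ nearest to $\tau_1^0,\ldots,\tau_K^0$ are therefore strictly increasing and different from $0$ and $N$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}}: Since $R(\hat\tau)\geq R(\tau^0)$, inequality \eqref{main} gives $\varrho(\hat\tau)\leq B_2\Delta/B_1=O_p(m\sqrt N)$. This is less than $ml/2$ with probability tending to one, and \eqref{match} gives the result.\qed

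\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}}: Let $\tilde\tau$ maximize $R$ over the admissible partitions with $\hat K$ change points. Then $R(\tilde\tau)-\hat KC_N\geq R(\tau^0)-KC_N$, so \eqref{main} gives
\[
B_1\varrho(\tilde\tau)+(\hat K-K)C_N\leq B_2\Delta .
\]
With probability tending to one, the right side is less than $C_N$. In that case $\hat K\leq K$, and also $B_1\varrho(\tilde\tau)<(K+1)C_N=o(N)$. For large $N$, the latter forces $\hat K\geq K$ by \eqref{match}.\qed

\section{Other Windows and Bandwidths}
The text of Guan and Chen admits two further readings of the smoothing step. We check that their theorems hold under these as well. Assume their A1--A8, together with $m\to\infty$, C5 and C6 as explained in Section 3. In particular $W$ is bounded (A2) and $w$ is twice continuously differentiable (A6). Lemma \ref{lem2} does not use C2, and $r_N=o(N)$. So it suffices to obtain \eqref{main}, with probability tending to one, with an error term that is $O_p(r_N)$ uniformly in $\tau$. The two proofs above then apply with $r_N$ in place of $m\sqrt N$.

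\medskip
\noindent\textbf{A lag window that does not satisfy C2.} As $w$ is twice differentiable, $W$ has a finite second moment. As $W$ is also bounded, Plancherel's theorem gives $w,w'\in L^2(\mathbb R)$. Therefore
\begin{equation}\label{wsq}
\sum_hw(h/m)^2\leq m\int w^2+\int|(w^2)'|=O(m).
\end{equation}
In place of Doob's inequality we use that of Whittle (1960, Theorem 2): if $s\geq2$ and $E|\xi_0|^{2s}<\infty$, then a real quadratic form $Q=\sum q_{uv}\xi_u\xi_v$ satisfies $E|Q-EQ|^s\leq c\,(\sum q_{uv}^2)^{s/2}$, where $c$ depends only on $s$ and the law of $\xi_0$. It extends from finite to absolutely summable arrays by passing to the limit.

The form $|J|\hat f_J(\lambda)$ has matrix $U^\top VU$, where
\[
U=\big(a_{t-u}(k(t))\big)_{t\in J,\,u\in\mathbb Z},\qquad
V=\big(w((t-t')/m)\cos((t-t')\lambda)\big)_{t,t'\in J}.
\]
The absolute row and column sums of $U$ are at most $A$, hence so is its operator norm. By \eqref{wsq}, the squared Frobenius norm of $V$, and thus of $U^\top VU$, is $O(Nm)$. By Bernstein's inequality $\|P'\|_\infty\leq N\|P\|_\infty$, a trigonometric polynomial $P$ of degree at most $N$ is bounded by twice its largest absolute value at $8N$ equally spaced points. Take $s=2q$, and sum the moments over these points and over the at most $N^2$ intervals. This gives
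\[
\max_J\sup_\lambda|J|\,\big|\hat f_J(\lambda)-E\hat f_J(\lambda)\big|=O_p\big(N^{3/(2q)}\sqrt{Nm}\big)=O_p(r_N).
\]

For the mean, put $\Gamma_h=\sigma^2\sum_i\bar a_i\bar a_{i+h}$. This sequence is summable and bounds all covariances at lag $h$. If $J$ is a segment of any partition $\tau$, then at most $\min(h,\varrho(\tau))$ pairs $t,t+h\in J$ straddle a given change point. The count at the end of the proof of Lemma \ref{lem1} now gives
\[
\Big|ES_J(h)-\sum_{t\in J}\gamma_{k(t)}(h)\Big|\leq h\max_k|\gamma_k(h)|+2K\min(h,\varrho(\tau))\,\Gamma_h .
\]
Multiply by $2|w(h/m)|$ and sum over $h\geq0$. The Lipschitz condition gives $\sum h^2\gamma_k(h)^2<\infty$, so the first term contributes $O(\sqrt m)$ by \eqref{wsq} and the Cauchy-Schwarz inequality. Given $\epsilon>0$, splitting the sum at a large fixed lag shows that the second term contributes at most $O(1)+\epsilon\varrho(\tau)$.

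Hence $\Delta_J\leq Z+\epsilon\varrho(\tau)$ for all $\tau$ and all $J\in\tau$, where $Z=O_p(r_N)$ does not depend on $\tau$ or $J$. Every interval is a segment of some partition, so $\Delta\leq Z+\epsilon N$. Choose $\epsilon<\min\{b\cml,B_1/(2B_2)\}$. Then the event in Lemma \ref{lem2} has probability tending to one. On it, since $\varrho(\tau^0)=0$,
\[
R(\tau)-R(\tau^0)\leq-\tfrac12B_1\varrho(\tau)+B_2Z,
\]
as required.

\medskip
\noindent\textbf{A bandwidth $m_J=|J|^\alpha$ that depends on the segment.} This choice appears in the proof of their Lemma 3. Inequality \eqref{bylag}, and the bounds on $\Delta_J$ just proved, hold with $m=N^\alpha$ if the $g_k$ in $\Delta_J$ are formed with bandwidth $m_J$. These functions are $\int W(u)f_k(\lambda-u/m_J)\,du$. By the Lipschitz condition they differ from $f_k$ by at most a constant times $\int W(u)\min(1,|u|/m_J)\,du$. For $|J|\geq ml$ this is $O(N^{-\alpha})$ when $W$ has a finite second moment, and $O(N^{-\alpha}\log N)$ for the Bartlett window. Replacing $g_k$ by $f_k$ therefore changes each $\Delta_J$ by $O(N^{1-\alpha}\log N)$, which is $o(r_N)$ because $\alpha\geq\frac14$. Lemma \ref{lem2} then applies with $f_k$ in place of $g_k$.

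\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Csisz\'{a}r, I. (1975), ``$I$-Divergence Geometry of Probability Distributions and Minimization Problems,'' \emph{Annals of Probability}, 3, 146--158.
\item Davis, R. A., Lee, T. C. M., and Rodriguez-Yam, G. A. (2006), ``Structural Break Estimation for Nonstationary Time Series Models,'' \emph{Journal of the American Statistical Association}, 101, 223--239.
\item Guan, Z. (2018), \emph{Nonparametric Change Point Detection for Univariate and Multivariate Non-Stationary Time Series}, PhD thesis, University of Calgary.
\item Guan, Z., and Chen, G. (2019), ``Nonparametric Multiple Change Point Detection for Non-Stationary Time Series,'' arXiv:1901.03036.
\item Lavielle, M., and Lude\~{n}a, C. (2000), ``The Multiple Change-Points Problem for the Spectral Distribution,'' \emph{Bernoulli}, 6, 845--869.
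\item Lin, K., Sharpnack, J., Rinaldo, A., and Tibshirani, R. J. (2016), ``Approximate Recovery in Changepoint Problems, from $\ell_2$ Estimation Error Rates,'' arXiv:1606.06746.
\item Phillips, P. C. B., and Solo, V. (1992), ``Asymptotics for Linear Processes,'' \emph{Annals of Statistics}, 20, 971--1001.
\item Preuss, P., Puchstein, R., and Dette, H. (2015), ``Detection of Multiple Structural Breaks in Multivariate Time Series,'' \emph{Journal of the American Statistical Association}, 110, 654--668.
\item van de Geer, S. (2000), \emph{Empirical Processes in M-Estimation}, Cambridge University Press.
\item Whittle, P. (1960), ``Bounds for the Moments of Linear and Quadratic Forms in Independent Variables,'' \emph{Theory of Probability and Its Applications}, 5, 302--305.
\item Woodroofe, M. B., and Van Ness, J. W. (1967), ``The Maximum Deviation of Sample Spectral Densities,'' \emph{Annals of Mathematical Statistics}, 38, 1558--1569.
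\item Wu, W. B. (2007), ``Strong Invariance Principles for Dependent Random Variables,'' \emph{Annals of Probability}, 35, 2294--2320.
\end{list}

\end{document}
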